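# Snapshot Complexity of Model-free LQR: A Double-Logarithmic Algorithm and a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced methods compare the current policy with a stored one, the snapshot, on a common sample. We ask how many snapshots are needed to learn an $\epsilon$-optimal Linear Quadratic Regulator (LQR) from rollout costs, when initial states are Gaussian and unobserved and all queried gains must stay in a sublevel set of the cost. The method of Toso, Wang and Anderson, analyzed for exact costs, uses $\mathcal O(\log^\beta(1/\epsilon))$ snapshots and two-point queries, for $\beta\in(0,1)$. We show that $\lceil\log_2\log_2(1/\epsilon)\rceil$ snapshots and $\mathcal O(\log(1/\epsilon))$ queries suffice, with no paired evaluations other than comparisons with a snapshot. Conversely, consider any algorithm that makes polylogarithmically many queries, of which $\mathcal O(\log^\beta(1/\epsilon))$ are unrestricted two-point queries. It needs $\Omega(\log\log(1/\epsilon)/\log\log\log(1/\epsilon))$ snapshots on single-input plants with about $(\log\log(1/\epsilon))^4$ states. On these plants, the same lower bound holds for the number of calls to an exact policy-improvement oracle.

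## I. Introduction

Policy gradient (PG) methods solve the LQR problem without a model [2], and their efficiency depends on how rollouts share randomness. A one-point query runs one gain from a fresh random initial state. A two-point query runs two gains from the same initial state. The standard guarantees are $\tilde{\mathcal O}(1/\epsilon^2)$ queries of the first kind [3] and $\mathcal O(\log(1/\epsilon))$ of the second [4].

Two-point queries are the harder ones to arrange, and Toso, Wang and Anderson [1] proposed a stochastic variance-reduced PG (SVRPG) method to economize on them. Each epoch fixes a snapshot, spends $\mathcal O(1)$ two-point queries on it, and then uses it as a control variate. Their two-point count is therefore proportional to the number of snapshots. They state a bound of $\mathcal O(\log^\beta(1/\epsilon))$, with $\mathcal O(\log^{3-2\beta}(1/\epsilon))$ queries in total, and leave further reductions to future work.

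The analysis in [1] assumes exact expected costs, for which a two-point query is just two one-point queries. The two kinds differ when costs are sampled, as in [3], [4]. We work with sampled costs and ask:

*If comparisons with a snapshot are cheap, how many snapshots does model-free LQR require?*

**Our Contributions:** We assume Gaussian, unobserved initial states, and queries confined to a sublevel set.

- For any number of inputs, $\lceil\log_2\log_2(1/\epsilon)\rceil$ snapshots and $\mathcal O(\log(1/\epsilon))$ queries suffice (Theorem 1). Both counts are below those of [1] for every $\beta$.
- We prove a lower bound for all randomized adaptive algorithms that relates snapshots, two-point queries and total queries (Theorem 2). It holds on single-input plants whose dimension is polynomial in the number of snapshots. It shows that our snapshot count is optimal up to a factor $\mathcal O(\log\log\log(1/\epsilon))$ (Corollary 2).
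- We prove the corresponding bound for algorithms that call the exact policy-improvement map (Theorem 3).

**Main result overview:** With $N$ snapshots, $N_2$ unrestricted two-point queries and $M$ queries in total, the hard plants force
$$(N_2+1)\log M\ \ge\ (N+2)^{-\mathcal O(N+1)}\log(1/\epsilon),$$
while $N_2=\mathcal O(2^{-N}\log(1/\epsilon))$ and $M=\mathcal O(\log(1/\epsilon))$ are achievable. Both bounds come from one fact. Every gain has a *mirror*, its reflection through the policy-iteration update, which has the same cost from every initial state. A snapshot lets the learner locate its mirror at a linear rate, and reveals little else.

### A. Related Work

**Model-free LQR:** Table I lists the closest bounds. Rates of $\tilde{\mathcal O}(1/\epsilon)$ are known without two-point queries when states are observed [5], and for stochastic PG with high probability [6]. The lower bounds in [7] concern noisy dynamics and are polynomial in $1/\epsilon$.

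**Variance Reduction:** Snapshots come from SVRG [8] and its policy gradient version [9]. Lower bounds for single and coupled policy evaluations in a nonconvex black-box model appear in [10]. We know of no earlier lower bound on the number of snapshots for LQR.

**Policy Iteration and Algebraic Lower Bounds:** Hewer's iteration converges quadratically [11]. The mirror identity is a form of the cost-difference lemma of [2], and it is implicit in the step-size formula of [12, Section 6]. Double-logarithmic lower bounds are known for rational iterations [13] and for second-order methods on general convex functions [14]. Neither covers an arbitrary learner facing an LQR plant. Our proof adapts the annihilating-polynomial method of algebraic complexity [15], [16] to approximate computation. It also uses a hidden rotation, as in lower bounds for matrix-vector queries [17].

**Table I.** Query counts, with $\mathsf L=\log(1/\epsilon)$.

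| Method | Costs | Total | Unrestricted two-point | Snapshots |
|---|---|---|---|---|
| One-point PG [3] | sampled | $\tilde{\mathcal O}(1/\epsilon^2)$ | 0 | 0 |
| Two-point PG [4] | sampled | $\mathcal O(\mathsf L)$ | $\mathcal O(\mathsf L)$ | 0 |
| SVRPG, as stated in [1] | exact | $\mathcal O(\mathsf L^{3-2\beta})$ | $\mathcal O(\mathsf L^\beta)$ | $\mathcal O(\mathsf L^\beta)$ |
| Theorem 1 | sampled | $\mathcal O(\mathsf L)$ | 0 | $\log_2\mathsf L+\mathcal O(1)$ |
| Corollary 2 (lower bound) | sampled | $\mathsf L^{\mathcal O(1)}$ | $\mathcal O(\mathsf L^\beta)$ | $\Omega(\log\mathsf L/\log\log\mathsf L)$ |

## II. Preliminaries

### A. Discrete-time LQR

Consider $x_{\tau+1}=Ax_\tau+Bu_\tau$, with $n_x$ states, $n_u$ inputs, weights $Q,R\succ0$ and $x_0\sim\mathcal N(0,I)$. For a stabilizing gain $K$, put
$$\mathcal L_K(X)=\sum_{\tau\ge0}\big((A-BK)^\top\big)^\tau X(A-BK)^\tau,\qquad P_K=\mathcal L_K(Q+K^\top RK).$$
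The policy $u=-Kx$ costs $C(K;x)=x^\top P_Kx$ from the state $x$. Its expected cost $C(K)=\operatorname{tr}P_K$ is minimized by $K^*$. Given a stabilizing $K_0$, let
$$\Delta_0=C(K_0)-C(K^*),\qquad \mathcal G=\{K:\ C(K)-C(K^*)\le2\Delta_0\}.$$

The learner knows $K_0$ and a number $\kappa\ge3$ that bounds
$$n_x,\ n_u,\ \|A\|,\ \|B\|,\ \|Q^{\pm1}\|,\ \|R^{\pm1}\|,\ C(K_0),\ 1/\Delta_0.$$
The letter $c$ denotes absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le\kappa^cb$, and $a\asymp b$ when this holds in both directions. Also, $|\cdot|$ is the Euclidean norm and $\operatorname{sym}X=(X+X^\top)/2$.

### B. Cost Queries

Every query draws a fresh initial state $x$, which the learner does not see.

- A *one-point query* returns $C(K;x)$.
- A *two-point query* returns $C(K;x)$ and $C(\tilde K;x)$ for any two gains.
- A *snapshot query* returns the same pair, but $\tilde K$ must have been declared a snapshot. Declarations are adaptive, and old snapshots remain available.

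**Definition 1.** An $(N,N_2,M)$-algorithm is a randomized adaptive procedure that declares at most $N$ snapshots, makes at most $N_2$ two-point queries, and makes at most $M$ queries of all kinds. It *succeeds* if every queried gain lies in $\mathcal G$ and its output satisfies $C(K_{\rm out})-C(K^*)\le\epsilon$.

**Remark 1.** The inner loop of [1] evaluates the iterate and the snapshot under a common random perturbation of the gain. With sampled costs, this counts as two one-point queries if the initial states are independent, and as one two-point query if they are shared. Definition 1 covers both readings.

### C. The Mirror Gain

For a stabilizing $K$, define
$$H_K=R+B^\top P_KB,\qquad K^+=H_K^{-1}B^\top P_KA,\qquad K'=2K^+-K.$$
Here $K^+$ is the policy-improvement update, and $K'$ is the *mirror* of $K$.

**Lemma 1.** For stabilizing $K$ and $\tilde K$,
$$P_K-P_{\tilde K}=\mathcal L_K\big(\operatorname{sym}[(K-\tilde K)^\top H_{\tilde K}(K-\tilde K')]\big).\tag{1}$$

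**Lemma 2.** For $K\in\mathcal G$:

1. $\|K\|,\|P_K\|,\|\mathcal L_K\|,\|\mathcal L_K^{-1}\|\lesssim1$.
2. Changing $A,B,K$ by at most $\theta\le\kappa^{-c}$ preserves stability, and changes $\mathcal L_K,P_K,H_K,\nabla C(K)$ by $\lesssim\theta$.
3. $\|K-K^*\|_F^2\asymp C(K)-C(K^*)\lesssim\|\nabla C(K)\|_F^2$.
4. $\|K^+-K^*\|_F\lesssim\|K-K^*\|_F^2$.

*Proof.* Both lemmas are standard. See Appendix A. ∎

## III. A Mirror-Search Algorithm for Model-free LQR

Fix a snapshot $\tilde K$, and write $H=H_{\tilde K}$ and $G=H(\tilde K'-\tilde K)$. Let $\mathcal A$ be the set of vectors $a\in\mathbb Z_{\ge0}^{n_u}$ whose entries sum to 3. For $a\in\mathcal A$ and $v\in\mathbb R^{n_x}$, a snapshot query at $K=\tilde K+av^\top$ gives the difference $Y(v)=C(K;x)-C(\tilde K;x)$. By (1),
$$Y(v)=(a^\top Ha)\,x^\top\mathcal L_K\big(\operatorname{sym}[v(v-v_a)^\top]\big)x,\qquad v_a=\frac{G^\top a}{a^\top Ha}.\tag{2}$$
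Thus $Y(v_a)=0$ for every $x$, and the noise shrinks as $v$ approaches $v_a$. Algorithm 1 finds $v_a$ from the moments
$$\mu(v)=\mathbb EY(v),\qquad f(v)=\mathbb EY(v)^2/|v|^2.$$

**Algorithm 1: Mirror search.**
*Input:* $\tilde K$, $a$, a bound $r_0\ge|v_a|$, and parameters $T,\Lambda,b$. Start at any $z\ne0$ in $\mathcal B=\{|z|\le r_0\}$ and repeat $T$ times:

1. Estimate $f(z)$ by an average $\hat f$ of $b$ samples, and set $r=\min\{r_0,\hat f^{1/2}\}$. If $r=0$, keep $z$ and skip steps 2–4.
2. Use $b$ samples at each point $z+ry$, for $y\in\{0,\pm e_i,(e_i+e_j)/2:i<j\}$. Estimate $f$ if $|z|\ge\Lambda r$, and $\mu$ otherwise. Interpolate the estimates by a quadratic.
3. Let $w$ be its minimizer in the first case, and twice its minimizer in the second. If the quadratic is not strictly convex, let $w=z$.
4. Project $w$ onto the ball of radius $\Lambda r$ about $z$. Add a uniform vector from the ball of radius $r/\Lambda$, and project onto $\mathcal B$. This is the new $z$.

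The random vector in step 4 only keeps $z$ nonzero almost surely. Algorithm 2 combines the vectors $v_a$ into one step of policy iteration.

**Algorithm 2: LQR via mirror search.**
*Input:* $K_0$, a number of epochs $L$, and $W\ge2$. Put $\zeta_j=W^{-2^j}/\Lambda_1$, where $\Lambda_1=\kappa^c$.

1. Use one-point queries to find $\tilde K_0$ within $\zeta_0$ of $K^*$.
2. For $j=0,\dots,L-1$:
   - Declare $\tilde K_j$ a snapshot. For each $a\in\mathcal A$, run Algorithm 1 to obtain $\hat v_a$ within $\zeta_j^2$ of $v_a$.
   - Find $\hat G$ and $\kappa^{-1}I\preceq\hat H\preceq\kappa^4I$ with $|\hat G^\top a-(a^\top\hat Ha)\hat v_a|\le\zeta_j^2\,a^\top\hat Ha$ for all $a\in\mathcal A$. This is a convex feasibility problem.
   - Set $\tilde K_{j+1}=\tilde K_j+\frac12\hat H^{-1}\hat G$.
3. Output $\tilde K_L$.

## IV. Theoretical Guarantees

### A. Upper Bound

**Lemma 3.** There are $\Lambda,b\le\kappa^c$ with the following property. If $\|\tilde K-K^*\|_F$ and $r_0$ are at most $\kappa^{-c}$, then Algorithm 1 queries only gains in $\mathcal G$, and its last iterate satisfies $\mathbb E|z-v_a|\le2^{1-T}r_0$.

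*Proof.* See Appendix B. ∎

**Theorem 1 (Upper bound).** Let $\epsilon\le1/2$. For every plant, Algorithm 2 can be tuned from $\kappa,\epsilon,N$ to succeed with probability at least $1-1/\kappa$ within each of these budgets:

- (a) $N=\lceil\log_2\log_2(1/\epsilon)\rceil$, $N_2=0$ and $M\le\kappa^c\log(1/\epsilon)$.
- (b) Any $N\ge0$, with $N_2\le\kappa^c2^{-N}\log(1/\epsilon)$ and $M\le\kappa^c\log(1/\epsilon)$. Here early epochs use two-point queries instead of declaring snapshots.
- (c) Any $N\ge0$, with $N_2=0$ and $M\le\kappa^c\big(\epsilon^{-c2^{-N}}+\log(1/\epsilon)\big)$.

*Proof.* See Appendix C. ∎

### B. Lower Bounds

Let $\mathcal P_n$ be the class of controllable plants with $n_x=n$, $n_u=1$, $Q=I$ and $R=1$, for which $K_0=\frac12e_1^\top$ is stabilizing and $\kappa=n^2$ is a valid bound.

**Theorem 2 (Lower bound).** There is an absolute constant $c$ such that the following holds for $n\ge c(N+1)^4$ and $M\ge2$. If an $(N,N_2,M)$-algorithm succeeds with probability at least $2/3$ on every plant in $\mathcal P_n$, then
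$$\log(1/\epsilon)\le n^{c(N+1)}(N_2+1)\log M.$$

**Theorem 3 (Policy-improvement oracle).** Let $n\ge c(N+1)^4$. Suppose a randomized algorithm accesses the plant only through $N$ exact evaluations of $K\mapsto K^+$ at stabilizing gains. If it is $\epsilon$-optimal with probability at least $2/3$ on every plant in $\mathcal P_n$, then $\log(1/\epsilon)\le n^{c(N+1)}$.

**Proof Sketch:** The full proofs are in Appendices D–G.

1) The hard plants are close to a known shift register. Given the mirror of $\tilde K$, any query paired with $\tilde K$ can be simulated from the known plant. For a two-point query, a floating-point description of $K-\tilde K'$ is enough, and it can be guessed at a bounded loss in probability.

2) A hidden rotation forces each snapshot to be a linear combination of earlier mirrors and random vectors. The output is then a rational function of degree $n^{\mathcal O(N+1)}$, in which the learner controls only $(N+1)^2$ coefficients.

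3) The optimal gain encodes $n-1$ independent square roots. Counting dimensions gives a polynomial that vanishes on everything the learner can output, but is rarely small at those square roots.

**Corollary 1 (Boundedly many snapshots).** For each fixed $N$ there is a fixed dimension in which $(N_2+1)\log M=\Omega(\log(1/\epsilon))$. In particular, $N_2=\mathcal O(\log^\beta(1/\epsilon))$ forces $M\ge\exp(\Omega(\log^{1-\beta}(1/\epsilon)))$.

**Corollary 2 (Snapshot complexity).** Let $\ell=\log\log(1/\epsilon)$ and $n=\lceil\ell^4\rceil$, and fix $\beta\in(0,1)$. On $\mathcal P_n$, every algorithm with success probability $2/3$, $M=\log^{\mathcal O(1)}(1/\epsilon)$ and $N_2=\mathcal O(\log^\beta(1/\epsilon))$ has $N=\Omega(\ell/\log\ell)$. On the same class, $N=\mathcal O(\ell)$, $N_2=0$ and $M\le\ell^c\log(1/\epsilon)$ suffice.

*Proof.* Corollary 1 is immediate from Theorem 2. For Corollary 2, if $n<c(N+1)^4$ then $N=\Omega(\ell)$. Otherwise, taking logarithms in Theorem 2 gives $(1-\beta)\ell\le c(N+1)\log n+\mathcal O(\log\ell)$. The upper bound is Theorem 1(a). ∎

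**Discussion:** Corollary 1 with $N=0$ shows that the rates of [1] cannot extend to sampled costs if the inner loop uses independent initial states. This holds for every algorithm, including the loopless and momentum variants suggested in [1]. It makes no claim about the exact-cost oracle.

A snapshot query is a special two-point query, so the same corollary shows that the total in Theorem 1(a) is optimal in $\epsilon$ up to a factor $\mathcal O(\log\log(1/\epsilon))$. With a polylogarithmic budget, then, the number of paired evaluations can hardly be reduced. The number of reference gains they involve can be reduced exponentially.

The hard plants come with a known gain inside the quadratic basin of Hewer's iteration. Theorem 3 therefore shows that on them, for $n=\lceil\ell^4\rceil$, no use of the policy-improvement map beats that iteration by more than a factor $\mathcal O(\log\ell)$.

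## V. Conclusions and Future Work

For sampled costs and polylogarithmic budgets, we determined the worst-case number of snapshots up to a factor $\mathcal O(\log\log\log(1/\epsilon))$. We did not close this gap. It arises because one policy-improvement step has algebraic degree polynomial in $n$, while it only doubles the number of correct digits. The lower bound also needs a dimension that grows with $N$, and it uses single-input plants and the restriction to $\mathcal G$. The exact count in a fixed dimension remains open.

## Appendix

### A. Proofs of Lemmas 1 and 2

For all $x$ and $u$,
$$x^\top Qx+u^\top Ru+(Ax+Bu)^\top P_{\tilde K}(Ax+Bu)-x^\top P_{\tilde K}x=(u+\tilde Kx)^\top H_{\tilde K}(u+\tilde K'x).\tag{3}$$
Indeed, both sides have the same terms of degrees one and two in $u$, and both vanish at $u=-\tilde Kx$. Summing (3) along a trajectory of $K$ gives (1).

Part 1 of Lemma 2 follows from $P_K\succeq\kappa^{-1}(\mathcal L_K(I)+K^\top K)$, positivity of the map $\mathcal L_K$, and $\mathcal L_K^{-1}(X)=X-(A-BK)^\top X(A-BK)$. In part 2, $\mathcal L_K(I)$ remains a Lyapunov matrix after the perturbation, and a Neumann series bounds the change in $\mathcal L_K$.

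Taking $\tilde K=K^*$ in (1) gives
$$P_K-P_{K^*}=\mathcal L_K\big((K-K^*)^\top H_{K^*}(K-K^*)\big).\tag{4}$$
This proves the first relation in part 3. The second is gradient domination [2]. Part 4 follows from (4) and $K^+-K^*=H_K^{-1}B^\top(P_K-P_{K^*})(A-BK^*)$. ∎

### B. Proof of Lemma 3

All queries have $|v|\le2r_0$, so they lie in $\mathcal G$ by Lemma 2. Put $\mathcal L=(a^\top Ha)\mathcal L_{\tilde K}$. The operator in (2) differs from $\mathcal L$ by $\lesssim r_0$.

A Gaussian quadratic form $Y=x^\top Dx$ satisfies $\mathbb EY^2=(\operatorname{tr}D)^2+2\|D\|_F^2$ and $\mathbb EY^4\le81(\mathbb EY^2)^2$. Also, $\|\operatorname{sym}(vw^\top)\|_F\asymp|v||w|$. Hence
$$f(v)\asymp|v-v_a|^2.$$

Consider one iteration, and let $d=|z-v_a|\le2r_0$. If $d=0$, the iterate stays fixed. Otherwise $\mathbb Er^2\lesssim d^2$. By Chebyshev's inequality, there is a good event, whose complement has probability $\lesssim b^{-1/2}$, on which two things hold. First, $r\asymp d$. Second, each average in step 2 errs by at most $b^{-1/4}$ times the standard deviation of one sample. We work on this event. The hidden constants below do not depend on $\Lambda$ or $b$.

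*Case $|z|\ge\Lambda r$.* Put $u=z/|z|$ and $D_v=\mathcal L(\operatorname{sym}[u(v-v_a)^\top])$. The quadratic
$$q(v)=(\operatorname{tr}D_v)^2+2\|D_v\|_F^2$$
has minimizer $v_a$ and Hessian $\asymp I$. At the interpolation points, $\big|v/|v|-u\big|\le2/\Lambda$. So the estimates differ from $q$ by $\lesssim(\Lambda^{-1}+r_0+b^{-1/4})r^2$.

*Case $|z|<\Lambda r$.* Put
$$q(v)=\operatorname{tr}\mathcal L(\operatorname{sym}[v(v-v_a)^\top])=v^\top\Sigma(v-v_a),$$
where $\Sigma=\mathcal L^*(I)\asymp I$. Its minimizer $v_a/2$ lies at distance $\lesssim\Lambda r$ from $z$. At the interpolation points, $|v||v-v_a|\lesssim\Lambda r^2$. So the estimates differ from $q$ by $\lesssim\Lambda(r_0+b^{-1/4})r^2$.

Errors of size $\theta r^2$ at the interpolation points change the gradient at $z$ by $\lesssim\theta r$ and the Hessian by $\lesssim\theta$. In both cases, therefore,
$$|w-v_a|\lesssim\big(\Lambda^{-1}+\Lambda^2(r_0+b^{-1/4})\big)d,$$
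provided the bracket is at most $\kappa^{-c}$.

Choose $\Lambda$, and then $b$ and the upper bound on $1/r_0$'s reciprocal, as suitable powers of $\kappa$. We can ensure that $|w-v_a|\le d/8$ and $r/\Lambda\le d/8$, and that $\Lambda r\ge d$. Both projections are then onto convex sets containing $v_a$, so the new error is at most $d/4$.

Off the good event, the new error is at most $d+2\Lambda r$. By Cauchy–Schwarz, this contributes $\lesssim\Lambda b^{-1/4}d$ to its expectation, which is at most $d/4$ for a large enough $b\le\kappa^c$. Each iteration thus halves the expected error. ∎

### C. Proof of Theorem 1

**Warm start.** Run gradient descent from $K_0$ with step $\eta=\kappa^{-c}$ and gradient errors at most $\omega$. By Lemma 2, the cost gaps satisfy
$$\Delta_{i+1}\le(1-\eta\lambda/2)\Delta_i+\eta\omega^2/2$$
for some $\lambda\gtrsim1$. With $\omega=\kappa^{-c}\zeta_0$, the gaps never exceed $\Delta_0$, and the iterate is within $\zeta_0$ of $K^*$ after $\kappa^c\log(2/\zeta_0)$ steps.

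Coordinate differences with spacing $\kappa^{-c}\omega$ stay in $\mathcal G$, and each sampled cost has variance $\lesssim1$. By Chebyshev's inequality, $(\kappa W)^c$ one-point queries provide all the gradients with probability at least $1-1/(2\kappa)$.

**Recovering the update.** Suppose $|\hat v_a-v_a|\le\zeta^2$ for all $a\in\mathcal A$. Then $(H,G)$ is feasible in Algorithm 2. Let $(\hat H,\hat G)$ be any feasible pair, and let $g,\hat g$ be corresponding columns of $G,\hat G$. The cubic form
$$(a^\top\hat g)(a^\top Ha)-(a^\top g)(a^\top\hat Ha)$$
has magnitude $\lesssim\zeta^2$ on $\mathcal A$. Each coefficient of a cubic form is a fixed linear combination of at most ten of its values on $\mathcal A$. So the same bound holds on the unit sphere.

As $a$ ranges over that sphere, the points $a\,(a^\top g)/(a^\top Ha)$, together with $0$, form the set $\{y:y^\top Hy=g^\top y\}$. This set is centrally symmetric about $H^{-1}g/2$. It is within Hausdorff distance $\lesssim\zeta^2$ of the corresponding set for $(\hat H,\hat g)$.

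In every direction, the center of such a set is the midpoint of its two extreme values. The two centers are therefore also within $\lesssim\zeta^2$. Since $\tilde K^+=\tilde K+\frac12H^{-1}G$, the computed update is within $\lesssim\zeta^2$ of $\tilde K^+$.

**Epochs.** Suppose $\|\tilde K_j-K^*\|_F\le\zeta_j$. Then $|v_a|\lesssim\zeta_j$, so we may take $r_0=\kappa^c\zeta_j$. Use
$$T=\big\lceil\log_2(2^{j+3}\kappa|\mathcal A|/\zeta_j^2)\big\rceil.$$
By Lemma 3 and Markov's inequality, all $\hat v_a$ have accuracy $\zeta_j^2$ except with probability $2^{-j-2}/\kappa$. Choose $\Lambda_1$ last, as a large enough power of $\kappa$. Lemma 2 then gives
$$\|\tilde K_{j+1}-K^*\|_F\le\Lambda_1\zeta_j^2=\zeta_{j+1}.$$
Epoch $j$ uses $\lesssim2^j\log W$ queries, and the final cost gap is at most $W^{-2^L}$. The failure probabilities sum to at most $1/\kappa$.

For (a), take $W=2$ and $L=\lceil\log_2\log_2(1/\epsilon)\rceil$. This also settles (b) and (c) when $N\ge L$. For (b) with $N<L$, run the first $L-N$ epochs with two-point queries, which uses $\lesssim2^{L-N}$ of them. For (c) with $N<L$, run $N$ epochs with $W=\epsilon^{-2^{-N}}$. ∎

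### D. Two Lemmas on Polynomials

The first lemma is a crude inequality of Remez type.

**Lemma 4.** Let $g$ be a polynomial in $m$ variables, of degree at most $d\ge1$ in each, whose largest coefficient has modulus 1. For $y$ uniform in $[-1,1]^m$ and $\rho\in(0,1)$,
$$\Pr\big(|g(y)|<(\rho/3d)^{md}\big)\le m\rho.$$

*Proof.* Let $m=1$ and write $g=a\prod_i(y-z_i)$. Then $|a|\prod_i(1+|z_i|)\ge1$. With probability at least $1-\rho$, all $|y-z_i|\ge\rho/d$. Treating $|z_i|\le2$ and $|z_i|>2$ separately gives $|y-z_i|\ge(1+|z_i|)\rho/(3d)$, which proves this case.

In general, substitute the variables one at a time. Except with probability $\rho$, each substitution shrinks the largest coefficient by a factor of at most $(3d/\rho)^d$. ∎

The second lemma says that few free parameters cannot produce many square roots. Below, $t^2$ is taken coordinatewise.

**Lemma 5.** Let $F_j,G_j$, for $j\le\nu$, be real polynomials of degree at most $d$ in $(\alpha,h,s)\in\mathbb R^p\times\mathbb R^{m-\nu}\times\mathbb R^\nu$. Suppose that
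$$2^\nu\ge3(\nu d+1)^p,$$
and put $\Gamma=m\nu d$. Let $(h,t)$ be uniform in $[-1,1]^m$, and let $\rho\in(0,1)$. Then, with probability at least $1-m\rho$, there is no $\alpha\in\mathbb R^p$ such that
$$G_j(\alpha,h,t^2)\ne0\quad\text{and}\quad\left|\frac{F_j}{G_j}(\alpha,h,t^2)-t_j\right|\le\Big(\frac\rho{6\Gamma}\Big)^{3m\Gamma}\qquad\text{for all }j.$$

*Proof.* We look for polynomials $\Pi_I(h,s)$, indexed by $I\subseteq\{1,\dots,\nu\}$ and of degree below $\Gamma$ in each variable, such that
$$\sum_I\Pi_I\prod_{j\in I}F_j\prod_{j\notin I}G_j\equiv0\tag{5}$$
as a polynomial in $(\alpha,h,s)$. There are $2^\nu\Gamma^m$ unknown coefficients. The number of linear equations is at most
$$(\nu d+1)^p(\Gamma+\nu d)^m<3(\nu d+1)^p\,\Gamma^m.$$
So a nonzero solution exists. Scale it so that its largest coefficient has modulus 1, and define
$$g(h,t)=\sum_I\Pi_I(h,t^2)\prod_{j\in I}t_j.$$
The parities of the exponents of $t$ identify $I$, so no terms cancel. Thus $g$ has largest coefficient of modulus 1, and degree below $2\Gamma$ in each variable.

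Suppose that some $\alpha$ gives values $\hat t_j=F_j/G_j$ within $\eta=(\rho/6\Gamma)^{3m\Gamma}$ of $t_j$. By (5), $\sum_I\Pi_I(h,t^2)\prod_{j\in I}\hat t_j=0$. Subtracting this from $g(h,t)$ gives
$$|g(h,t)|\le2^\nu\Gamma^m\cdot\nu2^\nu\eta<(\rho/6\Gamma)^{2m\Gamma}.$$
By Lemma 4, this has probability at most $m\rho$. ∎

### E. The Hard Plants

From now on gains are row vectors, $\kappa=n^2$ and $\nu=n-1$. We may assume $N_2\le M$. Put $\delta=(nM)^{-c_0}$, where the absolute constant $c_0$ is large compared with the exponents hidden in $\lesssim$.

Let $J$ be the shift, with $Je_i=e_{i+1}$ and $Je_n=0$. For $t\in[1-\delta,1]^\nu$ and $s=t^2$, define
$$\Phi_s(z)=(n+1)\prod_{j=1}^{\nu}\frac{2(1+s_j)-(1-s_j)(z+z^{-1})}4=\sum_{|i|\le\nu}\varphi_iz^i,$$
$$Q_s=I+(\varphi_0-n-1)e_1e_1^\top+\sum_{i=1}^\nu\varphi_i(e_1e_{i+1}^\top+e_{i+1}e_1^\top).$$
The entries of $Q_s$ are polynomials in $s$ of degree at most $\nu$, and $\|Q_s-I\|\lesssim\delta$. We call $(J,e_1,Q_s,1)$ the *canonical plant* and denote its gains by $k$.

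For an orthogonal matrix $U$, put $S=Q_s^{-1/2}U$. The plant indexed by $(t,U)$ is
$$A=S^{-1}JS,\qquad B=S^{-1}e_1,\qquad Q=I,\qquad R=1.$$
It is the canonical plant in other coordinates. A gain $K$ corresponds to
$$k=KU^\top Q_s^{1/2},$$
and mirrors correspond to mirrors.

Call the plant *local* if $\|U-I\|\le\delta$. Local plants are within $\lesssim\delta$ of the *nominal plant* $(J,e_1,I,1)$. The nominal plant has $K^*=0$, optimal cost $n(n+1)/2$ and $\Delta_0=(n+1)/3$. Hence every local plant lies in $\mathcal P_n$.

**Lemma 6.** There are polynomials $\pi^{\rm e}_k(\cdot)$ and $\pi^{\rm o}_k(\cdot)$, of degree at most $n/2$ and affine in $k$, with the following property. If $\|k-k^*\|_1\le1/8$, then $\pi^{\rm o}_k(s_j)\ne0$ and
$$\left|\frac{\pi^{\rm e}_k(s_j)}{\pi^{\rm o}_k(s_j)}-t_j\right|\le8\|k-k^*\|_1\qquad\text{for all }j.$$

*Proof.* Put $y(z)=(z,\dots,z^n)^\top$ and $\phi_k(z)=1+ky(z)=\det(I-z(J-e_1k))$. We have
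$$Jy(z)+e_1=y(z)/z,\qquad1+y(1/z)^\top Q_sy(z)=\Phi_s(z).$$
Polarize (3) for the optimal canonical gain $k^*$, and evaluate it at $(y(z),1)$ and $(y(1/z),1)$. The terms containing $P$ cancel, leaving
$$\Phi_s(z)=H_{k^*}\,\phi_{k^*}(z)\,\phi_{k^*}(1/z).$$
Since $k^*$ is stabilizing, $\phi_{k^*}$ has no root in the closed unit disc. Therefore
$$\phi_{k^*}(z)=\prod_j\Big(1-\frac{1-t_j}{1+t_j}z\Big).$$

Now define
$$\pi_k(w)=(1+w)^n\phi_k\Big(\frac{1-w}{1+w}\Big)=\pi^{\rm e}_k(w^2)+w\,\pi^{\rm o}_k(w^2).$$
Then $\pi_{k^*}(w)=(1+w)\prod_j\frac{2(w+t_j)}{1+t_j}$, so $\pi_{k^*}(-t_j)=0$ and $\pi_{k^*}(t_j)\ge2^{n-1}$. On $[-1,1]$ we also have $|\pi_k-\pi_{k^*}|\le2^n\|k-k^*\|_1$. The claim follows from
$$\frac{\pi^{\rm e}_k(s_j)}{\pi^{\rm o}_k(s_j)}-t_j=\frac{2t_j\,\pi_k(-t_j)}{\pi_k(t_j)-\pi_k(-t_j)}.\qquad∎$$

By (4), an $\epsilon$-optimal gain has $|K-K^*|^2\le\epsilon$. Hence it has $\|k-k^*\|_1\le\sqrt{2n\epsilon}$.

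### F. From Cost Queries to Mirror Calls

Fix a $\delta$-net of the unit ball in $\mathbb R^n$ with at most $(3/\delta)^n$ points. Put $\operatorname{rd}(0)=0$. For $w\ne0$, put $\operatorname{rd}(w)=2^i\omega$, where $i=\lceil\log_2|w|\rceil$ is the *exponent* and $\omega$ is a net point nearest to $2^{-i}w$. Then $|\operatorname{rd}(w)-w|\le2\delta|w|$.

A *mirror algorithm* makes at most $N$ *exact calls* $\tilde K\mapsto\tilde K'$ and at most $N_2$ *rounded calls* $(K,\tilde K)\mapsto\operatorname{rd}(K-\tilde K')$. It succeeds if every such $\tilde K$ is stabilizing and its output is $\epsilon$-optimal.

**Lemma 7.** If an $(N,N_2,M)$-algorithm succeeds with probability at least $2/3$ on every local plant, then some mirror algorithm succeeds with probability at least $1/2$ on every local plant.

*Proof.* By (1), the answer to a paired query is equivalent to $(x^\top P_Kx,\ x^\top Dx)$, where
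$$D=H_{\tilde K}\mathcal L_K\big(\operatorname{sym}[(K-\tilde K)^\top w]\big),\qquad w=K-\tilde K'.$$

We simulate the given algorithm. An exact call at the first use of a snapshot gives $\hat w=w$ for all queries with that snapshot. For a two-point query, a rounded call gives $\hat w=\operatorname{rd}(w)$. The simulator draws its own $x$ and answers with $(x^\top P^0x,\ x^\top D^0x)$. Here $P^0$ and $D^0$ are computed from the nominal plant, with $\hat w$ in place of $w$. One-point queries are answered with $x^\top P^0x$. The simulator stops if a gain does not stabilize the nominal plant, which cannot happen in $\mathcal G$.

We show that for gains in $\mathcal G$, the true and simulated answers are within total variation distance $\lesssim\delta^{1/5}$. Coupling the $M$ answers then loses probability at most $1/6$.

Write $P=P_K$. By Lemma 2, $\|P-P^0\|\lesssim\delta$, so $\mathcal N(0,P)$ and $\mathcal N(0,P^0)$ are within total variation distance $\lesssim\delta$. This settles one-point queries, and the cases $K=\tilde K$ and $w=0$, where $D=D^0=0$.

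In the remaining case, divide $D$ and $D^0$ by $|K-\tilde K||w|$. Then $\|D-D^0\|\lesssim\delta$, and $D=\mathcal L_K(X)$ with $\operatorname{rank}X\le2$ and $\|X\|\ge1/2$. For any real $\lambda$,
$$D-\lambda P=\mathcal L_K\big(X-\lambda(I+K^\top K)\big).$$
Let $\theta=\|X-\lambda(I+K^\top K)\|$. Testing on a kernel vector of $X$ gives $|\lambda|\le\theta$, so $1/2\le\theta(2+|K|^2)$. Hence $\|D-\lambda P\|\gtrsim1$ for every $\lambda$. It follows that the extreme eigenvalues of $Z=P^{-1/2}DP^{-1/2}$ differ by some $\gamma\gtrsim1$. The corresponding matrix $Z^0$ satisfies $\|Z-Z^0\|\lesssim\delta$.

The two answers are distributed as
$$\Psi(y)=(|y|^2,y^\top Zy),\ \ y\sim\mathcal N(0,P),\qquad\text{and}\qquad\Psi^0(y)=(|y|^2,y^\top Z^0y),\ \ y\sim\mathcal N(0,P^0).$$
Use an eigenbasis of $Z$, with the largest eigenvalue first and the smallest last. Put $\sigma=\delta^{1/5}$ and
$$\Omega=\{y:\ |y_1|,|y_n|\ge\sigma,\ \max_i|y_i|\le1/\sigma\}.$$
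This is a union of four boxes, and its complement has $\mathcal N(0,P^0)$-probability $\lesssim\sigma$.

Let $g(y)=y^\top(Z^0-Z)y/\gamma$. Define $\mathcal T$ on $\Omega$ by replacing $y_1^2$ with $y_1^2+g(y)$ and $y_n^2$ with $y_n^2-g(y)$, keeping the signs and the other coordinates. Then $\Psi\circ\mathcal T=\Psi^0$. On $\Omega$,
$$|\mathcal T(y)-y|\lesssim\delta\sigma^{-3},\qquad\|\nabla\mathcal T-I\|\lesssim\delta\sigma^{-4}=\sigma.$$
So $\mathcal T$ is injective on each box, and different boxes have disjoint images. The two Gaussian densities $p,p^0$ satisfy
$$p^0(y)\le(1+\kappa^c\sigma)\,p(\mathcal T(y))\,|\det\nabla\mathcal T(y)|\qquad\text{on }\Omega.$$
Changing variables gives $\Pr(\Psi^0\in\mathcal E)\le\Pr(\Psi\in\mathcal E)+\kappa^c\sigma$ for every Borel set $\mathcal E$. ∎

### G. Proofs of Theorems 2 and 3

For Theorem 2, take the mirror algorithm of Lemma 7. The algorithm in Theorem 3 is already a mirror algorithm, and for it we set $N_2=0$ and $M=2$.

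**Step 1: A uniformly random rotation.** Draw $t$ uniformly from $[1-\delta,1]^\nu$, and draw $U$ independently from Haar measure on the whole orthogonal group. By a volume argument, this group is covered by $(3/\theta)^{n^2}$ operator-norm balls of radius $\theta\le1$ centered in it. So the plant is local with probability at least $(\delta/3)^{n^2}$. After fixing its internal randomness, we obtain a deterministic mirror algorithm with success probability at least $\frac12(\delta/3)^{n^2}$.

**Step 2: Informed algorithms.** An *informed algorithm* makes only exact calls, but receives extra information. It is told $t$. It is also told the restriction of $K\mapsto KU^\top$ to a subspace $\mathcal V$, initially $\{0\}$, which grows as follows.

At the $j$th call, choose a unit vector $u_j\perp\mathcal V$ with $\tilde K_j\in\mathcal V+\mathbb Ru_j$, and reveal $u_jU^\top$. This determines the canonical gain $k_j$, and hence its mirror $k_j'$. Then reveal $\tilde K_j'=k_j'Q_s^{-1/2}U$, and add $u_j$ and $\tilde K'_j$ to $\mathcal V$.

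Each revelation evaluates $U^\top$ or $U$ at a vector determined by the past. By induction and invariance of Haar measure, the conditional law of $U$ is always Haar measure on a coset of the orthogonal group of $\mathcal V^\perp$.

Let $p_*$ be the supremum of the success probabilities of informed algorithms.

**Step 3: Removing rounded calls.** We claim that, given the information in Step 2 and a pair $(K,\tilde K)$, one can list at most $\delta^{-2n^2}$ vectors with the following property. With conditional probability at least $1-e^{-1/\delta}$, either $\tilde K$ is not stabilizing or $\operatorname{rd}(K-\tilde K')$ is on the list.

Cramer's rule for the Lyapunov equation shows that the canonical mirror has the form
$$k'=\mathsf F(k,s)/\mathsf G(k,s),\tag{6}$$
where $\mathsf F$ and $\mathsf G$ are polynomials of degree at most $3n^2$, and $\mathsf G\ne0$ for stabilizing $k$.

Identify the coset with the orthogonal group in dimension $l=\dim\mathcal V^\perp$. Cover it by at most $3^{n^2}$ Cayley charts $X\mapsto U_i(I-X)(I+X)^{-1}$, with $X$ skew-symmetric and entries in $[-1,1]$. Each chart contains the unit ball about $U_i$.

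In a chart, Haar measure has density proportional to $\det(I+X)^{1-l}$ [18], and $1\le\det(I+X)\le n^n$. So the Haar measure of a set is at most $n^{n^2}$ times its uniform probability in the chart.

By (6), $|K-\tilde K'|^2=g_1(X)/g_2(X)$ for known polynomials of degree at most $n^c$, with $g_2\ne0$ wherever $\tilde K$ is stabilizing. If $g_2\equiv0$, the chart can be ignored. If $g_1\equiv0$, the answer is $0$. Otherwise apply Lemma 4 to both polynomials, with $\rho=e^{-1/\delta}n^{-3n^2}$.

Over all charts, the exceptional sets have Haar measure at most $e^{-1/\delta}$. Outside them, each $\log|g_i|$ is within $n^c/\delta$ of the logarithm of the largest coefficient of $g_i$. This leaves at most $3^{n^2}n^c/\delta$ exponents. Combining them with the net points, and adding $0$, proves the claim.

For each sequence of $N_2$ list positions, define an informed algorithm that runs the mirror algorithm and answers its rounded calls with those list entries. A successful run of the mirror algorithm either coincides with one of these runs, or coincides with one up to a call whose true answer is off the list. A union bound gives
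$$\tfrac12(\delta/3)^{n^2}\le\delta^{-2n^2N_2}\big(p_*+N_2e^{-1/\delta}\big).$$
Since $N_2\le M$ and $1/\delta=(nM)^{c_0}$, the second term contributes at most half of the left side. Therefore
$$p_*\ge\delta^{2n^2(N_2+1)}.\tag{7}$$

**Step 4: The output is a rational function.** Fix an informed algorithm. Pad it to exactly $N$ calls using the stabilizing gain $0$, and treat its output as an $(N+1)$st call, with canonical gain $k_{N+1}$.

Given the past, $u_jU^\top$ is uniform on the unit sphere of $(\mathcal VU^\top)^\perp$. Multiply it by an independent chi variable with $n-\dim\mathcal V$ degrees of freedom, and add an independent standard Gaussian vector in $\mathcal VU^\top$. The result is a standard Gaussian vector in $\mathbb R^n$, independent of the past.

Rescale this vector to be uniform in the ball of radius $1/2$, call it $g_j$, and put $h_j=g_jQ_s^{1/2}$. If the run stops early at a nonstabilizing gain, draw the remaining $g_j$ independently. Since $u_jU^\top\in\mathcal VU^\top+\mathbb Rg_j$, induction gives
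$$k_j\in\operatorname{span}\{h_1,\dots,h_j,\ k_1',\dots,k_{j-1}'\},\qquad j\le N+1.\tag{8}$$

Put $m=\nu+n(N+1)\le n^2$. The vector $(h,t)$ lies in $[-1,1]^m$. Its density relative to the uniform law on this cube is at most
$$n^{n(N+1)}(2/\delta)^n\le\delta^{-n^2}.$$

Collect the $p=(N+1)^2$ coefficients in (8) into a vector $\alpha$. We allow $\alpha$ to depend arbitrarily on the plant. By (6) and (8), the output is a fixed rational function of $(\alpha,h,s)$.

To bound its degree, write $k_1',\dots,k_j'$ over a common denominator, with all numerators and the denominator of degree at most $d_j$. Start with $d_0=0$. Then $k_{j+1}$ has degree at most $d_j+2$, and (6) gives
$$d_{j+1}\le d_j+3n^2(d_j+2).$$
So $k_{N+1}$ has degree at most $2(4n^2)^N$. On a successful run, none of the denominators vanishes.

Substitute $k_{N+1}$ into Lemma 6. This gives fixed polynomials $F_j,G_j$ of degree at most $d=n^{3(N+1)}$. If $8\sqrt{2n\epsilon}\le1$, every successful run has an $\alpha$ with $G_j(\alpha,h,t^2)\ne0$ and
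$$\left|\frac{F_j}{G_j}(\alpha,h,t^2)-t_j\right|\le8\sqrt{2n\epsilon}\qquad\text{for all }j\le\nu.$$

**Step 5: Conclusion.** For $n\ge c(N+1)^4$ with $c$ large,
$$p\log_2(\nu d+1)\le4(N+1)^3\log_2n\le\nu-2,$$
so Lemma 5 applies. Take $\rho=\delta^{4n^2(N_2+1)}$ and $\Gamma=m\nu d$.

If $8\sqrt{2n\epsilon}\le(\rho/6\Gamma)^{3m\Gamma}$, then Lemma 5 and the density bound give
$$p_*\le\delta^{-n^2}m\rho<\delta^{2n^2(N_2+1)},$$
which contradicts (7). Hence
$$\log\frac1\epsilon\le\log(128n)+6m\Gamma\Big(\log(6\Gamma)+4n^2(N_2+1)\log\frac1\delta\Big)\le n^{c(N+1)}(N_2+1)\log M.$$
This proves Theorem 2. The case $N_2=0$, $M=2$ proves Theorem 3. ∎
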